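\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\dn}{\downarrow}
\newcommand{\up}{\uparrow}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\KL}{\mathrm{KL}}

\title{Learning Any Property of a Ranking from Choice-Based Feedback:\\ A Universal Worst Case and Its Optimal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
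A company shows sets of items to customers and observes their choices. It knows only that choice probabilities decrease by a factor of at least $1/p$ along an unknown ranking. For two goals, finding the best item and finding the whole ranking, the Ordinal Attraction (OA) model is known to be the hardest instance when displays are unrestricted. We prove that it is the hardest instance for \emph{every} goal and every display capacity, even if the choice probabilities change adversarially over time. Any policy with error $\delta$ under OA can be converted into one with error $\delta$ in all these environments, at a cost of $O(\log\log(1/\delta))$ further samples. We then compute the minimax sample complexity. For sorting items into ordered tiers, which includes top-$k$ selection, it is a sum of explicit vote quotas, and one nested algorithm attains it with a residual of optimal order. We also find the exact leading constants for selection and ranking under a capacity constraint, and for tiers when $p$ is unknown. The constant for top-$k$ selection is of order $\log k$ when $p$ is known and $k/\log k$ when it is not.
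\end{abstract}

\section{Introduction}

A firm that tests prototypes or runs a survey often learns by showing a few alternatives and recording which one is picked. Every response has a cost, so the firm wants to choose its displays well. What it needs to learn depends on the decision ahead. It may need a single winner, a shortlist of $k$ products, a division of its catalog into grades, or a ranking that is approximately right.

\citet{FCR22} proposed a model for such problems that makes no parametric assumption. There is an unknown ranking, and in every display a worse item is chosen at most $p$ times as often as a better one. They showed that the best item is hardest to find under the \emph{Ordinal Attraction} (OA) model, in which choice probabilities are geometric in the rank within the display. \citet{YF26} gave two simple algorithms, \textsc{Nested Elimination} (NE) for the best item and \textsc{Nested Partition} (NP) for the full ranking, and proved that both are worst-case optimal. The hardest instance for ranking turned out to be OA again, and the optimal displays were again nested.

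These proofs treat one goal at a time and rely on an explicit solution for that goal. They leave open whether the role of OA and of nested displays is a general law. There is reason for doubt, because OA is not the least informative instance on a given display. Customers who almost always take their favorite reveal almost nothing about the other items, and with full displays they make ranking arbitrarily more expensive than it is under OA \citep{YF26}. Concrete questions remain as well. For displays of at most $\kappa\ge3$ items, the bounds of \citet{YF26} do not match for either goal. They also ask for an algorithm that does not know $p$.

\subsection{Summary of Contributions}

\begin{enumerate}[label=(\roman*)]
\item \emph{A Universal Worst Case.} Fix any goal, exact or approximate, and any family of displays that contains the pairs and is closed under taking subsets. Theorem~\ref{thm:reduction} converts every policy that is correct under OA into one that is correct for all $p$-separable customers, including customers chosen by an adaptive adversary. The expected number of samples grows by an additive $O(\log\log(1/\delta))$. The nonparametric minimax problem therefore reduces to a test among finitely many simple hypotheses. Its leading constant is given by linear programming (Theorem~\ref{thm:lp}).

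\item \emph{One Formula and One Algorithm for All Tier Goals.} For dividing the items into ordered tiers of given sizes, the constant is a sum of explicit \emph{vote quotas}, one for each rank. Our algorithm \textsc{Nested Tiering} attains it, and has NE and NP as special cases. Its residual is bounded, except at finitely many values of $p$ where we prove that order $\sqrt{\log(1/\delta)}$ is unavoidable (Theorems~\ref{thm:NT} and~\ref{thm:tierlb}).

\item \emph{Capacity Constraints.} We determine the minimax constants for selection and for ranking at every capacity (Theorem~\ref{thm:capacity}). This closes both gaps in \citet{YF26}.

\item \emph{Unknown Separation.} OA remains the hardest instance for exact goals when $p$ is unknown, and the quota formula holds with different quotas (Theorem~\ref{thm:agnostic}). For top-$k$ selection, not knowing $p$ raises the constant from order $\log k$ to order $k/\log k$.
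\end{enumerate}

\noindent\textbf{Methodological Ideas.} The main tool is a property of \emph{suffixes}, the sets obtained by deleting the best few items of a display. Suppose that a value is attached to each possible choice from a display $S$. Then some suffix of $S$ does at least as well in expectation under every $p$-separable customer as $S$ does under OA. A choice from the suffix is also at least as strong evidence for the ranking as the same choice from $S$. Applying this to the value function of an arbitrary OA policy makes the policy robust, without our having to know anything about its structure.

\subsection{Literature Review}

The closest works are \citet{FCR22} and \citet{YF26}. The model, the OA instances and the use of OA likelihood ratios as robust tests come from the former. Voting scores, the two nested rules that we generalize, and their martingale analysis come from the latter. \citet{YF26} also prove instance-specific bounds for NE and NP, whereas our guarantees for known $p$ concern the worst case. \citet{FT22} derive OA from a distribution over rankings.

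Coarse ranking has been studied with pairwise and bandit feedback \citep{HSRW19,KJSEN18}. Top-$k$ selection has been studied under multinomial logit choices \citep{CLM18} and, with sharp constants, under parametric pairwise models \citep{GR26}. \citet{HBH21} identify a winner from nonparametric multiway choices. Our reduction is a least-favorable-distribution theorem in the spirit of \citet{H65}, for a problem in which the learner also chooses the experiments. Such a theorem is not automatic, since seemingly helpful perturbations can move a statistical threshold \citep{MPW16}.

We borrow several general ideas. Allocation programs for active testing go back to \citet{C59}; see \citet{GK16}, and \citet{DK19} for multiple correct answers. Guessing an answer and then verifying it is used by \citet{YI79} and \citet{K16}. Our tracking rule is an instance of approachability \citep{B56}. The proof of the suffix property resembles the argument for revenue-ordered assortments \citep{TvR04}. Square-root residuals caused by ties are known in multihypothesis testing \citep{DTV00}.

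\section{Problem Setup and Preliminaries}\label{sec:setup}

\noindent\textbf{Customers and Displays.} There are $K\ge2$ items. A ranking is a bijection $\sigma:[K]\to[K]$. We write $i\succ_\sigma j$ if $\sigma(i)<\sigma(j)$, and $\sigma(i|S)$ for the rank of $i$ within $S$. The identity ranking is $\sigma_*$. The family $\cS$ of permitted displays contains all pairs and is closed under taking nonempty subsets. Singletons are uninformative and are allowed only for convenience. Fix $p\in(0,1)$, and put $\eps=1-p$ and $b_n=1+p+\dots+p^{n-1}$.

\begin{definition}[Environments]
A distribution $g$ on $S$ is \emph{$(p,\sigma)$-separable} if $g(j)\le p\,g(i)$ whenever $i\succ_\sigma j$. An \emph{environment with ranking $\sigma$} draws the choice $X_t\in S_t$ in round $t$ from a $(p,\sigma)$-separable distribution, which may depend arbitrarily on the display $S_t$ and on the past. The class of all environments is $\cE_p$.
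\end{definition}

The family $\cM_p\subset\cE_p$ of \citet{FCR22} consists of the environments that use a fixed distribution $f(\cdot|S)$ of full support for each $S$. It contains the set $\cO_p$ of the $K!$ OA instances
\[
o_\sigma(i|S)=p^{\sigma(i|S)-1}/b_{|S|}\quad(i\in S),\qquad o_\sigma(i|S)=0\quad(i\notin S).
\]

\noindent\textbf{Problem Formulation.} We identify an answer with the set $A$ of rankings for which it is correct. A \emph{goal} $\cG$ is a family of answers that covers all rankings. It is \emph{exact} if it consists of at least two disjoint nonempty answers that partition the rankings. Finding the top $k$ items is exact. Finding a ranking within a given Kendall distance of the truth is in general not.

A policy chooses displays adaptively, possibly at random, stops at a time $\tau$, and returns an answer. It is \emph{$\delta$-PAC on a class} $\mathcal H$ if in every environment of $\mathcal H$ it stops almost surely and errs with probability at most $\delta$. Let $N(\mathcal H,\delta)$ be the infimum of $\sup_{f\in\mathcal H}\E_f[\tau]$ over these policies. Then
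\begin{equation}\label{eq:chain}
N(\cO_p,\delta)\le N(\cM_p,\delta)\le N(\cE_p,\delta).
\end{equation}
We measure confidence by $M=\log(1/\delta)/\log(1/p)$, so that $p^M=\delta$. Unless stated otherwise, asymptotic notation refers to $\delta\to0$. Its constants may depend on $K,p,\cS,\cG$, but not on the environment.

\medskip
\noindent\textbf{Scores.} Let $\Inv_S(\sigma,\sigma')$ be the set of pairs $(i,j)$ in $S$ with $i\succ_\sigma j$ and $j\succ_{\sigma'}i$. The \emph{score} of a choice $x\in S$ for $\sigma$ against $\sigma'$ is
\begin{equation}\label{eq:score}
z(S,x)=\sigma'(x|S)-\sigma(x|S)=\sum_{(i,j)\in\Inv_S(\sigma,\sigma')}\bigl(\ind\{x=i\}-\ind\{x=j\}\bigr).
\end{equation}
Let $Z_t(\sigma,\sigma')$ be the total score of the first $t$ rounds. Then $p^{-Z_t(\sigma,\sigma')}$ is the likelihood ratio of $o_\sigma$ to $o_{\sigma'}$. The mean score of a display under $o_\sigma$ is
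\begin{equation}\label{eq:drift}
d_S(\sigma,\sigma')=\sum_{(i,j)\in\Inv_S(\sigma,\sigma')}\bigl(o_\sigma(i|S)-o_\sigma(j|S)\bigr),
\end{equation}
a sum of positive terms. We use the robustness of OA likelihood ratios in the following form.

\begin{lemma}\label{lem:valid}
If $g$ is $(p,\sigma')$-separable on $S$, then $\sum_x g(x)p^{-z(S,x)}\le1$. Hence, in any environment with ranking $\sigma'$, we have $\Prob(\sup_tZ_t(\sigma,\sigma')\ge y)\le p^y$ for all $y\ge0$.
\end{lemma}

All proofs are in the appendices.

\section{The General Learning Problem}\label{sec:general}

Section~\ref{sec:ST} states the suffix property and builds a policy from it. Section~\ref{sec:main} gives the reduction and the minimax constant.

\subsection{The \textsc{Suffix Tracking} Algorithm}\label{sec:ST}

Fix $\sigma$ and $S=\{s_1\succ_\sigma\dots\succ_\sigma s_n\}$. The suffixes of $S$ are the sets $S^a=\{s_a,\dots,s_n\}$. For $u:S\to\mathbb R$, a \emph{best suffix} is one that minimizes $\sum_x o_\sigma(x|S^a)u(x)$.

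\begin{lemma}[Suffix property]\label{lem:suffix}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $S^a$ is a best suffix for $u$, then every $(p,\sigma)$-separable $g$ on $S^a$ satisfies
\[
\sum_xg(x)u(x)\le\sum_xo_\sigma(x|S)u(x).
\]
\item For every suffix $S^a$, every $x\in S^a$ and every $\sigma'$, we have $z(S^a,x)\ge z(S,x)$.
\end{enumerate}
\end{lemma}

\begin{definition}[Certificate]
A \emph{certificate for $\sigma$} is a policy with the following pathwise property. Whenever it stops, it returns an answer $A\ni\sigma$ such that $Z_\tau(\sigma,\sigma')\ge M$ for all $\sigma'\notin A$.
\end{definition}

Certificates yield a $\delta$-PAC policy. The policy guesses the ranking from a few pairwise comparisons, runs the certificate for its guess, and restarts if this takes too long. Lemma~\ref{lem:guess} gives the details.

A \emph{top-up of depth $H$}, for an integer $H\ge0$, displays each $\sigma$-adjacent pair until its better item leads by $H$ fresh votes. Every $\sigma'\ne\sigma$ inverts an adjacent pair, so a top-up raises $Z(\sigma,\sigma')$ by at least $H$. In an environment with ranking $\sigma$ the lead has drift at least $\eps/2$, so the expected cost is at most $2KH/\eps$.

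For an answer $A\ni\sigma$, consider the linear program over \emph{designs} $x\in\mathbb R_+^{\cS}$,
\begin{equation}\label{eq:LP}
T(\sigma,A)=\min\Bigl\{\sum_Sx_S:\ \sum_Sx_S\,d_S(\sigma,\sigma')\ge1\ \text{ for all }\sigma'\notin A\Bigr\}.
\end{equation}
Algorithm~\ref{alg:ST} turns any feasible design into a certificate. It uses suffixes to keep the vote counts close to those that OA customers would produce.

\begin{algorithm}[ht]
\caption{\textsc{Suffix Tracking}}\label{alg:ST}
\textbf{Input:} A ranking $\sigma$, an answer $A\ni\sigma$, and a design $x$ feasible in \eqref{eq:LP}.
\begin{algorithmic}[1]
\FOR{each $S$ with $x_S>0$}
\STATE Set $u_S\leftarrow0\in\mathbb R^S$.
\FOR{$\lceil Mx_S\rceil$ rounds}
\STATE Display a best suffix of $S$ for $u_S$, and observe the choice $X$.
\STATE Set $u_S(i)\leftarrow u_S(i)+\ind\{X=i\}-o_\sigma(i|S)$ for $i\in S$.
\ENDFOR
\ENDFOR
\STATE Run a top-up of depth $\lceil K\sum_S\|u_S\|_1\rceil$ and return $A$.
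\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis: OA Is the Worst Case for Every Goal}\label{sec:main}

\begin{theorem}[Reduction to OA]\label{thm:reduction}
There is an absolute constant $C$ such that the following holds for all $K,p,\cS,\cG$ and $\delta\in(0,1)$. For every policy $\pi$ that is $\delta$-PAC on $\cO_p$, there is a policy $\pi'$ that is $\delta$-PAC on $\cE_p$ and satisfies
\[
\E^{\pi'}_f[\tau]\le\E^{\pi}_{o_\sigma}[\tau]+\frac{CK^2}{(1-p)^2}\log\frac{K\log(e/\delta)}{1-p}
\]
for every $\sigma$ and every $f\in\cE_p$ with ranking $\sigma$. In particular, the three quantities in \eqref{eq:chain} differ by $O(\log\log(1/\delta))$.
\end{theorem}

\begin{theorem}[Minimax sample complexity]\label{thm:lp}
Let $T^*=\max_\sigma\min_{A\in\cG:\,\sigma\in A}T(\sigma,A)$. Each quantity in \eqref{eq:chain} equals
\[
T^*M+O(\sqrt M).
\]
The upper bound is attained on $\cE_p$ by guessing the ranking and running \textsc{Suffix Tracking} with an optimal answer and design. For exact goals, also $N(\cO_p,\delta)\ge T^*M-O(1)$.
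\end{theorem}

The residual in Theorem~\ref{thm:lp} cannot be improved in general, by Theorem~\ref{thm:tierlb} below. Theorem~\ref{thm:reduction} is thus the finer statement. It shows that second-order terms of order $\sqrt M$ are also the same for OA customers and for adversarial ones.

\subsection{Discussion: Why OA Is the Hardest Instance}

A customer who is less noisy than OA moves votes toward the top of the display. The lower items then receive too few votes, but the top items receive the votes they need sooner. The learner can remove those items and spend the saved rounds on the rest. Conditioning OA on a suffix gives OA on that suffix, so the same reasoning applies again, and Lemma~\ref{lem:suffix} shows that the saving always covers the loss. The argument needs the freedom to remove items, which a full-display policy lacks.

For an arbitrary goal, the theorems concern samples and not computation. Program \eqref{eq:LP} can be exponentially large, and $\pi'$ uses a value function derived from $\pi$. For the goals in Sections~\ref{sec:tiers} and~\ref{sec:capacity} we obtain explicit policies that take polynomial time per round.

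\section{The Learning-to-Tier (Coarse-Ranking Identification) Problem}\label{sec:tiers}

In this section all displays are permitted. Given a nonempty set of \emph{cuts} $\cC\subseteq[K-1]$, the goal is to identify the set of the top $c$ items for every $c\in\cC$. Selection is $\cC=\{1\}$, top-$k$ selection is $\cC=\{k\}$, and full ranking is $\cC=[K-1]$.

The item in position $v$ leaves its tier if it falls $r_v$ places or rises $s_v$ places, where
\[
r_v=\min\{c\in\cC:c\ge v\}+1-v,\qquad s_v=v-\max\{c\in\cC:c<v\}.
\]
The number $r_v$ is undefined in the last tier, and $s_v$ is undefined in the first.

\subsection{The \textsc{Nested Tiering} Algorithm}

\textsc{Nested Tiering} (NT) places the items in positions $1,\dots,K$, and partitions the positions into intervals called \emph{blocks}. Let $W(i)$ be the number of votes that item $i$ has received. Within each block the items are sorted by decreasing $W$, and $V(v)$ denotes the vote count in position $v$. A block is \emph{live} if it contains $c$ and $c+1$ for some cut $c$. Given a threshold $M'>0$, a position $v$ of the block $[a,b]$ is
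\begin{align*}
&\text{\emph{down-open} if $r_v$ is defined,}&&v+r_v\le b,&&\text{and}\quad\textstyle\sum_{l=1}^{r_v}\bigl(V(v)-V(v+l)\bigr)<M';\\
&\text{\emph{up-open} if $s_v$ is defined,}&&v-s_v\ge a,&&\text{and}\quad\textstyle\sum_{l=1}^{s_v}\bigl(V(v-l)-V(v)\bigr)<M'.
\end{align*}

\begin{algorithm}[ht]
\caption{\textsc{Nested Tiering} (NT)}\label{alg:NT}
\textbf{Input:} Cuts $\cC$ and a threshold $M'>0$.
\begin{algorithmic}[1]
\STATE Start with the single block $[1,K]$ and $W\equiv0$.
\WHILE{some block is live}
\IF{a live block contains $v,v+1$ such that $v$ is not down-open and $v+1$ is not up-open}
\STATE Split that block between $v$ and $v+1$.
\ELSE
\STATE Display the items of the first live block, record the vote, and sort that block again.
\ENDIF
\ENDWHILE
\STATE For each $c\in\cC$, return the items in positions $1,\dots,c$.
\end{algorithmic}
\end{algorithm}

Any two sets that NT displays are nested or disjoint. For $\cC=\{1\}$ its splitting rule is the rule of NE, and for $\cC=[K-1]$ it is the rule of NP.

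\subsection{Theoretical Analysis of NT}

\noindent\textbf{The Vote Quotas.} Define
\[
D(r)=\sum_{l=1}^r(1-p^l),\qquad U(s)=\sum_{l=1}^s(p^{-l}-1).
\]
Under OA, each vote for an item is accompanied on average by at most $D(r)$ units of score against that item falling $r$ places, and at most $U(s)$ units against its rising $s$ places. Put $q_v^\dn=1/D(r_v)$ and $q_v^\up=1/U(s_v)$, with the value $0$ when the argument is undefined, and let
\begin{equation}\label{eq:quota}
q_v=\max\{q_v^\dn,q_v^\up\},\qquad T_\cC=\sum_{v=1}^Kq_v .
\end{equation}
Position $v$ is \emph{tied} if $q_v^\dn=q_v^\up$. For given $\cC$, ties occur at only finitely many $p$, because $D(r)-U(s)$ is a nonzero rational function of $p$.

\begin{theorem}[Sample complexity of NT]\label{thm:NT}
With $M'=\log(2^{K+1}/\delta)/\log(1/p)$, NT is $\delta$-PAC on $\cE_p$, and
\[
\sup_{f\in\cE_p}\E_f[\tau]\le T_\cC M+\begin{cases}O(1)&\text{if no position is tied,}\\O(\sqrt M)&\text{otherwise.}\end{cases}
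\]
For $\cC=\{k\}$, the left side is at most $T_\cC M'+10K^3/(1-p)^3$ for every $\delta$.
\end{theorem}

\begin{theorem}[Worst-case optimality of NT]\label{thm:tierlb}
For every $\cC$ we have $T^*=T_\cC$. Each quantity in \eqref{eq:chain} equals $T_\cC M+O(1)$ if no position is tied, and $T_\cC M+\Theta(\sqrt M)$ otherwise.
\end{theorem}

\subsection{Discussion: Special Cases}

\noindent\textbf{Example 1: Top-$k$ Selection.} No position is tied, and
\[
T_{\{k\}}=\sum_{r=1}^k\frac1{D(r)}+\sum_{s=1}^{K-k}\frac1{U(s)}.
\]
For $k=1$ this is the constant of \citet{FCR22}. For fixed $p$, the difference $r-D(r)$ is bounded and $U$ grows geometrically. So $T_{\{k\}}-\log k$ is bounded uniformly in $k$ and $K$.

\medskip
\noindent\textbf{Example 2: The Top $k$ in Order.} For $\cC=[k]$ no position is tied, and $T_\cC=k/(1-p)+\sum_{s=1}^{K-k}1/U(s)$. At $k=K-1$ this is the ranking constant $(K-1+p)/(1-p)$ of \citet{YF26}. Our residual is uniform over environments, while theirs is stated for each instance.

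\medskip
\noindent\textbf{Example 3: The Best and the Worst.} For $K=4$ and $\cC=\{1,3\}$, position $2$ is tied at $p=\sqrt2-1$. No policy has a bounded residual there.

\section{Extension: Exact Constants under Capacity Constraints}\label{sec:capacity}

Now let $\cS$ consist of the sets of at most $\kappa$ items, where $2\le\kappa\le K$. By Theorem~\ref{thm:lp}, it is enough to solve \eqref{eq:LP}. Put $e_n=b_n-np^{n-1}$, which increases strictly from $e_1=0$. Put $\beta_1=0$ and $\beta_n=b_n$ for $n\ge2$, and let
\[
\bar e_m=\frac{e_{m+1}+\dots+e_\kappa}{K-m}\qquad(1\le m<\kappa).
\]

\begin{theorem}[Minimax constants with capacity $\kappa$]\label{thm:capacity}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $m$ be the least index in $[\kappa-1]$ with $e_{m+1}\ge\bar e_m$. For best-item identification,
\[
T^*=\sum_{n=2}^m\frac{\beta_n-\beta_{n-1}}{e_n}+\frac{b_\kappa-\beta_m}{\bar e_m}.
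\]
\item For full-ranking identification,
\[
T^*=\frac{K-1+p}{1-p}+\sum_{j=1}^{\lfloor(K-2)/(\kappa-1)\rfloor}p^{j(\kappa-1)}\Bigl(\frac1{1-p}+K-2-j(\kappa-1)\Bigr).
\]
\end{enumerate}
In both cases there is an explicit optimal design on at most $K-1$ sets.
\end{theorem}

For selection, the optimal design keeps the $m$ best items in its large displays and rotates the other items through the remaining slots. The lower bound of \citet{YF26} is the expression in (a) with $m=1$, so it is exact once $K-1\ge(e_2+\dots+e_\kappa)/e_2$. The guarantee of their tournament algorithm exceeds the optimum by a factor that tends to $(\kappa+1)(3\kappa-2)/(6\kappa)$ as $K\to\infty$ and then $p\to1$. For ranking, the optimal design slides a window of $\kappa$ items down the ranking. Neither design is nested in general.

\section{Extension: An Unknown Separation Parameter}\label{sec:agnostic}

A policy that does not know $p$ must be $\delta$-PAC on $\cM=\bigcup_{p<1}\cM_p$. In this section the environments are stationary and the goal is exact. For $f\in\cM$ let
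\[
d_S^\circ(f,\sigma')=\min\bigl\{\KL(f(\cdot|S)\,\|\,g):\ g\text{ is a distribution on $S$, nonincreasing along }\sigma'\bigr\}.
\]
Let $T^\circ(f)$ be the value of \eqref{eq:LP} with $d^\circ_S(f,\sigma')$ in place of $d_S(\sigma,\sigma')$, where $A$ is the correct answer for $f$. With $\phi(a,t)=a\log(a/t)-a+t$, define
\begin{align*}
D^\circ(r)&=\min_{t>0}\Bigl\{\phi(1,t)+\sum_{l=1}^r\phi\bigl(p^l,\max\{t,p^l\}\bigr)\Bigr\},\\
U^\circ(s)&=\min_{t>0}\Bigl\{\phi(1,t)+\sum_{l=1}^s\phi\bigl(p^{-l},\min\{t,p^{-l}\}\bigr)\Bigr\}.
\end{align*}

\begin{theorem}[Learning without $p$]\label{thm:agnostic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every family of $\delta$-PAC policies on $\cM$ has $\liminf_{\delta\to0}\E_f[\tau]/\log(1/\delta)\ge T^\circ(f)$ for all $f\in\cM$. One such family has limit $T^\circ(f)$ for every $f\in\cM$.
\item For every $p$ and every $f\in\cM_p$ with ranking $\sigma$, we have $T^\circ(f)\le T^\circ(o_\sigma)$.
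\item For a tier goal with unrestricted displays,
\[
T^\circ(o_\sigma)=\sum_{v=1}^K\max\Bigl\{\frac1{D^\circ(r_v)},\frac1{U^\circ(s_v)}\Bigr\},
\]
where an undefined entry counts as $0$. For top-$k$ selection and fixed $p$, this is $(1+o(1))k/\log k$ as $k\to\infty$, uniformly in $K>k$.
\end{enumerate}
\end{theorem}

Part (a) is a standard result of the type in \citet{GK16}, and we prove it for completeness. The new parts are (b) and (c), which locate and evaluate the worst case for all $p$ at once.

The gap between $k/\log k$ here and $\log k$ in Example~1 has a simple cause. If $p$ is known, an item with $r$ better competitors is chosen with probability at most $p^r$. If it is not, that probability can approach $1/(r+1)$. A vote therefore carries evidence of order $r$ in the first case and only $\log r$ in the second.

\section{Conclusions and Future Work}

For any property of a ranking, learning from $p$-separable choices costs essentially the same in the worst case as learning from OA choices. For tier goals the cost is a sum of vote quotas, and nested displays attain it. We do not know whether the $\log\log(1/\delta)$ term in Theorem~\ref{thm:reduction} can be replaced by a constant for every goal. We have not optimized the dependence of the residuals on $K$, which matters when $K$ is large and $\delta$ is moderate. The fixed-budget problem also remains open, since our policies rely on random stopping.

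\begin{thebibliography}{99}\small
\bibitem[Blackwell(1956)]{B56} Blackwell D (1956) An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6(1):1--8.
\bibitem[Chen et~al.(2018)]{CLM18} Chen X, Li Y, Mao J (2018) A nearly instance optimal algorithm for top-$k$ ranking under the multinomial logit model. \emph{Proc. SODA}.
\bibitem[Chernoff(1959)]{C59} Chernoff H (1959) Sequential design of experiments. \emph{Ann. Math. Statist.} 30(3):755--770.
\bibitem[Degenne and Koolen(2019)]{DK19} Degenne R, Koolen WM (2019) Pure exploration with multiple correct answers. \emph{Proc. NeurIPS}.
\bibitem[Dragalin et~al.(2000)]{DTV00} Dragalin VP, Tartakovsky AG, Veeravalli VV (2000) Multihypothesis sequential probability ratio tests, Part II. \emph{IEEE Trans. Inform. Theory} 46(4):1366--1383.
\bibitem[Feng et~al.(2022)]{FCR22} Feng Y, Caldentey R, Ryan CT (2022) Robust learning of consumer preferences. \emph{Oper. Res.} 70(2):918--962.
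\bibitem[Feng and Tang(2022)]{FT22} Feng Y, Tang Y (2022) On a Mallows-type model for (ranked) choices. \emph{Proc. NeurIPS}. arXiv:2207.01783.
\bibitem[Garivier and Kaufmann(2016)]{GK16} Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. \emph{Proc. COLT}.
\bibitem[Goldberger and Rudi(2026)]{GR26} Goldberger M, Rudi N (2026) Optimal top-$k$ identification from pairwise comparisons. \emph{Proc. ICML}. arXiv:2607.08979.
\bibitem[Haddenhorst et~al.(2021)]{HBH21} Haddenhorst B, Bengs V, H\"ullermeier E (2021) Identification of the generalized Condorcet winner in multi-dueling bandits. \emph{Proc. NeurIPS}.
\bibitem[Heckel et~al.(2019)]{HSRW19} Heckel R, Shah NB, Ramchandran K, Wainwright MJ (2019) Active ranking from pairwise comparisons and when parametric assumptions do not help. \emph{Ann. Statist.} 47(6):3099--3126.
\bibitem[Huber(1965)]{H65} Huber PJ (1965) A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36(6):1753--1758.
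\bibitem[Karnin(2016)]{K16} Karnin Z (2016) Verification based solution for structured MAB problems. \emph{Proc. NeurIPS}.
\bibitem[Katariya et~al.(2018)]{KJSEN18} Katariya S, Jain L, Sengupta N, Evans J, Nowak R (2018) Adaptive sampling for coarse ranking. \emph{Proc. AISTATS}.
\bibitem[Kaufmann et~al.(2016)]{KCG16} Kaufmann E, Capp\'e O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.} 17(1):1--42.
\bibitem[Madow(1949)]{M49} Madow WG (1949) On the theory of systematic sampling, II. \emph{Ann. Math. Statist.} 20(3):333--354.
\bibitem[Moitra et~al.(2016)]{MPW16} Moitra A, Perry W, Wein AS (2016) How robust are reconstruction thresholds for community detection? \emph{Proc. STOC}.
\bibitem[Robertson et~al.(1988)]{RWD88} Robertson T, Wright FT, Dykstra RL (1988) \emph{Order Restricted Statistical Inference}. Wiley.
\bibitem[Talluri and van Ryzin(2004)]{TvR04} Talluri K, van Ryzin G (2004) Revenue management under a general discrete choice model of consumer behavior. \emph{Management Sci.} 50(1):15--33.
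\bibitem[Yamamoto and Itoh(1979)]{YI79} Yamamoto H, Itoh K (1979) Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback. \emph{IEEE Trans. Inform. Theory} 25(6):729--733.
\bibitem[Yang and Feng(2026)]{YF26} Yang J, Feng Y (2026) Learning to select and rank from choice-based feedback: A simple nested approach. arXiv:2307.09295, version of August 2026. Preliminary version in \emph{Proc. ICML} 2023.
\end{thebibliography}

\appendix

\section{Analysis of the General Problem}

\subsection{Proofs of Lemmas~\ref{lem:valid} and~\ref{lem:suffix}}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Write $g(x)=y(x)p^{\sigma'(x|S)}$. Separability says that $y$ is nonincreasing along $\sigma'$. By the rearrangement inequality,
\[
\sum_xg(x)p^{-z(S,x)}=\sum_xy(x)p^{\sigma(x|S)}\le\sum_xy(x)p^{\sigma'(x|S)}=1 .
\]
So $p^{-Z_t}$ is a nonnegative supermartingale that starts at $1$, and Ville's maximal inequality applies.
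\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suffix}]
(a) Let $\mu$ be the OA average of $u$ on $S^a$. By minimality, $\sum_{l\ge b}p^l(u(s_l)-\mu)\ge0$ for every $b$, with equality at $b=a$. Hence $\sum_{l=a}^bp^l(u(s_l)-\mu)\le0$ for all $a\le b\le n$. Write $g(s_l)=p^ly_l$, where $y_a\ge\dots\ge y_n\ge y_{n+1}:=0$. Summation by parts gives
\[
\sum_{l=a}^ng(s_l)(u(s_l)-\mu)=\sum_{b=a}^n(y_b-y_{b+1})\sum_{l=a}^bp^l(u(s_l)-\mu)\le0 .
\]
Finally, $\mu$ is at most the OA average on $S^1=S$.

(b) Each deleted item $i$ satisfies $i\succ_\sigma x$. Its deletion removes only terms equal to $0$ or $-1$ from \eqref{eq:score}.
\end{proof}

\subsection{From Policies to Certificates and Back}

The constants $C_1,C_2$ below are absolute.

\begin{lemma}\label{lem:cert}
Let $\pi$ be $\delta$-PAC on $\cO_p$. For each $\sigma$ there is a deterministic certificate for $\sigma$ whose expected cost under $o_\sigma$ is at most
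\[
\min\bigl\{\E^\pi_{o_\sigma}[\tau]+C_1\eps^{-2}K^2\log K,\ \ 2K\lceil M\rceil/\eps\bigr\}.
\]
\end{lemma}

\begin{proof}
A top-up of depth $\lceil M\rceil$ gives the second bound. For the first, run $\pi$ and let $A$ be its answer. Put $A'=A$ if $\sigma\in A$, and otherwise let $A'$ be any answer containing $\sigma$. Let $H\ge0$ be the least integer such that $Z_\tau(\sigma,\sigma')+H\ge M$ for all $\sigma'\notin A'$. Run a top-up of depth $H$ and return $A'$. This is a certificate, and it remains to bound $\E[H]$.

Since $p^{-Z_\tau}$ is the likelihood ratio, for each $\sigma'$ and each $y\ge0$ we have
\[
\Prob_{o_\sigma}\bigl(\sigma'\notin A,\ Z_\tau(\sigma,\sigma')<M-y\bigr)\le p^{y-M}\,\Prob_{o_{\sigma'}}(\sigma'\notin A)\le p^y .
\]
In the same way $\Prob_{o_\sigma}(Z_\tau(\sigma,\sigma')<-y)\le p^y$. For integers $y\ge0$, these give
\[
\Prob(\sigma\in A,\ H>y)\le K!\,p^y\qquad\text{and}\qquad\Prob(H>\lceil M\rceil+y)\le K!\,p^y.
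\]
As $\Prob(\sigma\notin A)\le\delta$, it follows that
\[
\E[H]\le\delta\lceil M\rceil+2\sum_{y\ge0}\min\{1,K!\,p^y\}.
\]
Because $\log(1/p)\ge\eps$, this is at most an absolute constant times $\eps^{-1}K\log K$. The top-up costs at most $2K\E[H]/\eps$. Finally, fix a value of the random seed of $\pi$ for which the expected cost is at most its average.
\end{proof}

\begin{lemma}\label{lem:guess}
Let $B\ge2$ be an integer. Suppose that each $\sigma$ has a certificate whose expected cost is at most $J_\sigma\le B$ in every environment with ranking $\sigma$. Then some policy is $\delta$-PAC on $\cE_p$ and has expected cost at most $J_\sigma+C_2\eps^{-2}K^2\log(KB)$ in every environment with ranking $\sigma$.
\end{lemma}

\begin{proof}
The policy repeats the following cycle. Display each pair $n=\lceil8\eps^{-2}\log(4K^2B^2)\rceil$ times, and let $\hat\sigma$ order the items by the number of pairwise majorities that they win. Run the certificate for $\hat\sigma$ on fresh samples. If it stops within $4B^2$ rounds, return its answer. Otherwise begin a new cycle.

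Let $\sigma$ be the true ranking. All the following bounds hold conditionally on earlier cycles. By the Azuma--Hoeffding inequality, the better item of a pair fails to win a strict majority with probability at most $e^{-n\eps^2/8}$. So $\Prob(\hat\sigma\ne\sigma)\le1/(4B^2)$. If $\hat\sigma=\sigma$, the certificate is abandoned with probability at most $1/(4B)$, by Markov's inequality. A cycle thus ends without an answer with probability at most $1/(2B)$, and the expected number of cycles is at most $1+1/B$. Each cycle has expected cost at most $K^2n+J_\sigma+1$. The total is at most $J_\sigma+2K^2n+3$.

A wrong answer requires $\hat\sigma\ne\sigma$ and then $Z(\hat\sigma,\sigma)\ge M$ on the fresh samples. By Lemma~\ref{lem:valid}, this has probability at most $\delta/(4B^2)$ in each cycle. The total error probability is therefore at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

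Fix $\sigma$ and view the certificate of Lemma~\ref{lem:cert} as a decision tree. An internal node $h$ has a display $S_h$ and one child $hx$ for each $x\in S_h$. Let $J(h)$ be the expected number of rounds from $h$ to a leaf under $o_\sigma$. It is finite, because it is finite at the root and every node is reached with positive probability. At internal nodes,
\[
J(h)=1+\sum_xo_\sigma(x|S_h)J(hx).
\]

We walk down the same tree with different displays. At node $h$, display a best suffix of $S_h$ for the function $x\mapsto J(hx)$. This suffix belongs to $\cS$. On observing $X$, move to $hX$. At a leaf, return the answer of that leaf.

By Lemma~\ref{lem:suffix}(b), the score of the rounds actually played is at least the score of the path in the tree, against every $\sigma'$. So the new procedure is a certificate for $\sigma$. By Lemma~\ref{lem:suffix}(a), in any environment with ranking $\sigma$ the conditional expectation of $J(hX)$ is at most $J(h)-1$. Since $J\ge0$, the expected cost is at most the value of $J$ at the root. Lemma~\ref{lem:guess} with $B=\lceil2K\lceil M\rceil/\eps\rceil$ and the inequality $M\le\log(1/\delta)/\eps$ complete the proof.\qed

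\subsection{Proof of Theorem~\ref{thm:lp}}

\noindent\textbf{Upper bound.} Consider the loop for $S$ in Algorithm~\ref{alg:ST}, which has $n_S=\lceil Mx_S\rceil$ rounds. At its end, item $i$ has received $n_So_\sigma(i|S)+u_S(i)$ votes in the loop. By Lemma~\ref{lem:suffix}(b) and $|z|\le K$, the loop contributes a score of at least $n_Sd_S(\sigma,\sigma')-K\|u_S\|_1$. Feasibility of $x$ and the final top-up show that the algorithm is a certificate.

Suppose that the true ranking is $\sigma$. By Lemma~\ref{lem:suffix}(a), the inner product of $u_S$ with its next increment has nonpositive conditional mean. The increment has squared norm at most $2$. Hence $\E\|u_S\|_2^2\le2n_S$, and the top-up has expected cost $O(\sqrt M)$. With an optimal answer and design, the certificate costs at most $T^*M+O(\sqrt M)$. Now apply Lemma~\ref{lem:guess} with $B=O(M)$.

\medskip
\noindent\textbf{Lower bound.} Let $\sigma$ attain the maximum in $T^*$. By Lemma~\ref{lem:cert}, there is a certificate for $\sigma$ whose expected cost under $o_\sigma$ is $O(M)$ and at most $N(\cO_p,\delta)+O(1)$. Let $n_S$ count its displays of $S$. Then
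\[
Z_\tau(\sigma,\sigma')=\sum_Sn_Sd_S(\sigma,\sigma')+Y(\sigma'),
\]
where $Y(\sigma')$ is a stopped martingale with mean $0$ and second moment at most $K^2\E[\tau]$. So $(n_S)$ satisfies the constraints of \eqref{eq:LP} for the returned answer, with right side $M-\max_{\sigma'}|Y(\sigma')|$. It follows that $\tau\ge T^*(M-\max_{\sigma'}|Y(\sigma')|)$, and $\E[\tau]\ge T^*M-O(\sqrt M)$. If the goal is exact, the returned answer is deterministic. Then $(\E[n_S]/M)_S$ is feasible, and $\E[\tau]\ge T^*M$.\qed

\section{Analysis of Nested Tiering}

We take the true ranking to be $\sigma_*$, and write $o=o_{\sigma_*}$ here and in the remaining appendices.

\subsection{Proof of Theorem~\ref{thm:NT}}

\noindent\textbf{Step 1 (Error probability).} Call a state \emph{sound} if, for every cut $c$, the blocks inside $[1,c]$ hold only items of $[c]$ and the blocks inside $[c+1,K]$ hold none. The initial state is sound, and a sound final state gives the correct answer. Consider the first split that destroys soundness. Say that it splits $[a,b]$ between $v$ and $v+1$ and violates the condition for $c$. Then $a\le c<b$. The block holds exactly $c-a+1$ items of $[c]$, which we call good, and $b-c$ other items, which we call bad. There are two cases.

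In the first case, $v\le c$ and positions $[a,v]$ hold a bad item $j$. Then $[v+1,b]$ holds at least $c+1-v\ge r_v$ good items. Let $Q$ consist of $r_v$ of them. Since $v+r_v\le b$ and $v$ is not down-open,
\[
\sum_{i\in Q}\bigl(W(j)-W(i)\bigr)\ge\sum_{l=1}^{r_v}\bigl(V(v)-V(v+l)\bigr)\ge M'.
\]
In the second case, $v\ge c$ and $[v+1,b]$ holds a good item $i$. Then $[a,v]$ holds at least $v+1-c\ge s_{v+1}$ bad items. Let $Q$ consist of $s_{v+1}$ of them. Since $v+1$ is not up-open, we get $\sum_{j\in Q}(W(j)-W(i))\ge M'$ in the same way.

Let $Q'$ be $Q$ together with the misplaced item. Its items have always shared a block. The sum that reaches $M'$ is a score \eqref{eq:score} on the set $Q'$, computed from the votes that fall in $Q'$. It is the score against $\sigma_*$ of the ranking that moves the worst item of $Q'$ to the top in the first case, or the best item to the bottom in the second. A separable distribution conditioned on $Q'$ is separable. So for fixed $Q'$ and a fixed case, Lemma~\ref{lem:valid} bounds by $p^{M'}$ the probability that this score reaches $M'$ before $Q'$ is split. A union bound gives error probability at most $2^{K+1}p^{M'}=\delta$.

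\medskip
\noindent\textbf{Step 2 (Every displayed position is open).} Suppose that a position $v$ of a live block $[a,b]$ is neither down-open nor up-open. We show that the block can be split, so that it is not displayed.

Let $v<b$. If $v\in\cC$, then $v+1$ is up-open exactly when $v$ is down-open. If $v\notin\cC$, then $v$ and $v+1$ have the same preceding cut or none. When that cut lies in the block, the upward sum of $v+1$ is at least that of $v$. In all cases $v+1$ is not up-open, so the block splits after $v$.

Let $v=b$. If $b-1\in\cC$, then $b-1$ is down-open exactly when $b$ is up-open. Otherwise $r_{b-1}$ is undefined or exceeds $1$. In all cases $b-1$ is not down-open, so the block splits before $b$.

\medskip
\noindent\textbf{Step 3 (Few votes are out of place).} If block $[a,b]$ is displayed in round $t$, let $\rho_t=a-1+\sigma_*(X_t|S_t)$. Given the past, the probabilities $g(v)=\Prob(\rho_t=v)$ satisfy $g(v+1)\le p\,g(v)$ for $a\le v<b$.

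Each vote raises exactly one entry of $V$ by one. Call a vote \emph{regular} if, just before it, $X_t$ has strictly fewer votes than every better item of its block and strictly more than every worse one. A regular vote raises $V(\rho_t)$. Let $R$ be the number of other votes. Each of these goes to a member of some pair $i<j$ that shares a block and has $W(i)\le W(j)$.

While $i<j$ share a block, a vote for one of them multiplies $p^{(W(i)-W(j))/2}$ by a factor of conditional mean at most $\theta=2\sqrt p/(1+p)$. This process starts at $1$ and is at least $1$ when $W(i)\le W(j)$. So the pair accounts for at most $1/(1-\theta)\le8/\eps^2$ such votes in expectation, and
\begin{equation}\label{eq:R}
\E[R]\le4K^2/\eps^2.
\end{equation}

\medskip
\noindent\textbf{Step 4 (Each position receives at most its quota).} Stop the run at $\bar\tau=\min\{\tau,n\}$ for a fixed $n\ge1$. Let $n_v$ count the rounds with $\rho_t=v$, so that $\bar\tau=\sum_vn_v$. When $r_v$ is defined, put
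\[
\xi_t^\dn=\ind\{\rho_t=v\}-q_v^\dn\sum_{l=1}^{r_v}\bigl(\ind\{\rho_t=v\}-\ind\{\rho_t=v+l\}\bigr)
\]
in rounds that display all positions of $[v,v+r_v]$, and $\xi_t^\dn=0$ in other rounds. When $s_v$ is defined, put
\[
\xi_t^\up=\ind\{\rho_t=v\}-q_v^\up\sum_{l=1}^{s_v}\bigl(\ind\{\rho_t=v-l\}-\ind\{\rho_t=v\}\bigr)
\]
in rounds that display all of $[v-s_v,v]$, and $\xi_t^\up=0$ otherwise. Both variables have nonpositive conditional mean, since $g(v+l)\le p^lg(v)$ and $g(v-l)\ge p^{-l}g(v)$. Both are at most $1/\eps$ in absolute value, since $D(r)\ge r\eps$ and $U(s)\ge s\eps/p$. Let $Y_v^\dn$ and $Y_v^\up$ be the sums of their conditionally centered versions up to $\bar\tau$. These have mean $0$ and dominate the uncentered sums.

Round $1$ displays every position. Let $t_v\le\bar\tau$ be the last round that displays $v$. By Step~2, $v$ is open just before that round. Suppose that it is down-open. Then $[v,v+r_v]$ lies in one block through round $t_v$, and $\xi^\dn_t=0$ afterwards. Therefore
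\[
n_v=\sum_{t\le\bar\tau}\xi_t^\dn+q_v^\dn\sum_{t\le t_v}\sum_{l=1}^{r_v}\bigl(\ind\{\rho_t=v\}-\ind\{\rho_t=v+l\}\bigr).
\]
A regular vote changes the double sum by the same amount as it changes $\sum_l(V(v)-V(v+l))$. For any other vote, the two changes differ by at most $r_v+1$. The latter sum is below $M'$ before round $t_v$. So the double sum is at most $M'+(r_v+1)(R+1)$, and $q_v^\dn(r_v+1)\le2/\eps$. The up-open case is the same. Hence, on every path,
\begin{equation}\label{eq:nv}
n_v\le\max\bigl\{q_v^\dn M'+Y_v^\dn,\ q_v^\up M'+Y_v^\up\bigr\}+2(R+1)/\eps,
\end{equation}
where an undefined direction is omitted from the maximum.

\medskip
\noindent\textbf{Step 5 (Putting it together).} If $v$ has only one direction, the maximum in \eqref{eq:nv} has mean $q_vM'$. Otherwise let $\gamma_v=|q_v^\dn-q_v^\up|$ and $\Delta_v=|Y_v^\dn-Y_v^\up|$. The maximum then has mean at most $q_vM'+\E(\Delta_v-\gamma_vM')_+$, and $\E[\Delta_v^2]\le4\E[\bar\tau]/\eps^2$. Using $(y-a)_+\le\min\{|y|,y^2/(4a)\}$ and \eqref{eq:R}, we obtain
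\[
\E[\bar\tau]\le T_\cC M'+\frac{10K^3}{\eps^3}+\sum_{v:\ r_v,s_v\text{ both defined}}\min\Bigl\{\frac{2\sqrt{\E[\bar\tau]}}\eps,\ \frac{\E[\bar\tau]}{\eps^2\gamma_vM'}\Bigr\}.
\]
The first entry of the minimum gives $\E[\bar\tau]\le T_\cC M'+O(\sqrt{M'})$, uniformly in $n$ and in the environment. If no position is tied, the second entry is then $O(1)$. For a single cut the sum is empty. Let $n\to\infty$ and note that $M'=M+O(1)$. In particular, $\tau$ is almost surely finite.\qed

\subsection{Proof of Theorem~\ref{thm:tierlb}}

\noindent\textbf{Step 1 (The leading term).} Let $\sigma_v^\dn$ move item $v$ down $r_v$ places, and let $\sigma_v^\up$ move it up $s_v$ places. Each changes the correct answer. By \eqref{eq:drift},
\begin{equation}\label{eq:moves}
d_S(\sigma_*,\sigma_v^\dn)=o(v|S)\,D\bigl(|S\cap(v,v+r_v]|\bigr),\qquad
d_S(\sigma_*,\sigma_v^\up)=o(v|S)\,U\bigl(|S\cap[v-s_v,v)|\bigr).
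\end{equation}
Since $D$ and $U$ are increasing, every feasible design has $\sum_Sx_So(v|S)\ge q_v$. Summing over $v$ gives $T^*\ge T_\cC$. Together with Theorems~\ref{thm:lp} and~\ref{thm:NT}, this proves every claim except the lower bound of order $\sqrt M$.

\medskip
\noindent\textbf{Step 2 (A tied position).} Let $v$ be tied, and suppose that this lower bound fails. By Lemma~\ref{lem:cert}, along a sequence $M\to\infty$ there are certificates for $\sigma_*$ with $\E_o[\tau]\le T_\cC M+o(\sqrt M)$. By \eqref{eq:moves} and optional stopping, each item $w$ receives at least $q_wM$ votes in expectation. So item $v$ receives at most $q_vM+o(\sqrt M)$.

Let $Z^\dn,Z^\up\ge M$ be the final scores against $\sigma_v^\dn$ and $\sigma_v^\up$, and let $I=[v-s_v,v+r_v]$. Call a round \emph{incomplete} if it displays $v$ but not all of $I$. By \eqref{eq:moves}, the quantity
\[
2\,o(v|S)-q_v\bigl(d_S(\sigma_*,\sigma_v^\dn)+d_S(\sigma_*,\sigma_v^\up)\bigr)
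\]
is always nonnegative, and it is bounded away from $0$ in incomplete rounds. Summing over rounds shows that $Z^\dn-M$, $Z^\up-M$ and the number of incomplete rounds all have mean $o(\sqrt M)$.

Outside incomplete rounds, the two scores change only when all of $I$ is displayed and the vote falls in $I$. Such votes are independent with law $o(\cdot|I)$. Extend them by fresh draws to an infinite sequence, and let $(F_n,G_n)$ be the two scores of its first $n$ terms. This is a random walk with bounded steps, whose law does not depend on $M$. Both coordinates have drift $\mu=o(v|I)/q_v>0$. By the previous paragraph, there is a random index $\nu$ such that $(F_\nu-M)/\sqrt M$ and $(G_\nu-M)/\sqrt M$ tend to $0$ in probability.

Let $n_0=\lfloor M/\mu\rfloor$. Since $\sup_{n\ge1}|F_n-n\mu|/n^{0.6}$ is almost surely finite, $|\nu-n_0|\le M^{2/3}$ with probability tending to one. By Kolmogorov's inequality, the oscillation of $F-G$ over that window, divided by $\sqrt M$, tends to $0$ in probability. Hence so does $(F_{n_0}-G_{n_0})/\sqrt M$. But the steps of $F-G$ are centered, and they equal $r_v+s_v\ne0$ when $v$ is chosen. This contradicts the central limit theorem.\qed

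\section{Proofs for Section~\ref{sec:capacity}}

By symmetry, it suffices to solve \eqref{eq:LP} at $\sigma_*$. In each part we give a design and dual multipliers with the same value.

\begin{proof}[Proof of Theorem~\ref{thm:capacity}(a)]
A ranking with top item $j$ inverts every pair $(i,j)$ with $i<j$, and one such ranking inverts nothing else. By \eqref{eq:drift}, the constraints reduce to
\[
\sum_{S\ni j}x_S\,e_{\sigma_*(j|S)}/b_{|S|}\ge1\qquad(j=2,\dots,K).
\]
The index $m$ exists because $e_\kappa\ge\bar e_{\kappa-1}$. Write $\bar e=\bar e_m$. We have $e_m<\bar e\le e_{m+1}$. The first inequality is clear for $m=1$. For $m>1$ it holds because $e_m<\bar e_{m-1}$, and $\bar e_{m-1}$ is a weighted average of $e_m$ and $\bar e$.

\emph{The design.} We use a variant of systematic sampling \citep{M49}. Cut the real interval $[0,K-m)$ into consecutive half-open intervals $I_{m+1},\dots,I_\kappa$ of lengths $e_l/\bar e\ge1$. Draw $\omega$ uniformly from $[0,1)$. Let $t_l$ be the point at fraction $\omega$ of the way along $I_l$, and put $j_l=m+1+\lfloor t_l\rfloor$. Since $t_{l+1}-t_l=(1-\omega)|I_l|+\omega|I_{l+1}|\ge1$, the items $j_l$ increase strictly. So $j_l$ has rank $l$ in $S_\omega=[m]\cup\{j_{m+1},\dots,j_\kappa\}$. For each $j>m$,
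\[
\sum_le_l\,\Prob(j_l=j)=\bar e\sum_l\bigl|I_l\cap[j-m-1,j-m)\bigr|=\bar e .
\]

Spread weight $b_\kappa/\bar e$ according to the law of $S_\omega$, which takes at most $K-m$ values. Give $[n]$ weight $b_n(1/e_n-1/e_{n+1})$ for $2\le n<m$. If $m\ge2$, give $[m]$ weight $b_m(1/e_m-1/\bar e)$. The constraints hold with equality, by the last display for $j>m$ and by telescoping for $j\le m$. The total weight is the claimed value.

\emph{The multipliers.} The numbers $\nu_n=(\beta_n-\beta_{n-1})/e_n$ decrease in $n\ge2$. Put $y_j=\nu_j$ for $2\le j\le m$. For $j>m$, let $y_j$ be the average of $\nu_{m+1},\dots,\nu_\kappa$ with weights $e_{m+1},\dots,e_\kappa$. Then $y$ is nonincreasing, and $\sum_{l=2}^ny_le_l\le\sum_{l=2}^n\nu_le_l=\beta_n$ for $n\le\kappa$. For $S=\{j_1<\dots<j_n\}$ we have $j_l\ge l$, so $\sum_{l\ge2}y_{j_l}e_l\le b_n$. Thus $y$ is dual feasible, and $\sum_jy_j$ is again the claimed value.
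\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}(b)]
Every other ranking inverts an adjacent pair, and an adjacent transposition inverts nothing else. So the constraints reduce to
\[
\eps\sum_{S\supseteq\{i,i+1\}}x_S\,o(i|S)\ge1\qquad(i\in[K-1]).
\]

\emph{The design.} Let $d=\kappa-1$, and define $\alpha_t$ by
\[
\sum_{t\ge0}\alpha_t\zeta^t=\frac{1-p\zeta}{(1-\zeta)(1-p^d\zeta^d)}=\Bigl(1+\eps\sum_{t\ge1}\zeta^t\Bigr)\sum_{j\ge0}(p\zeta)^{jd},
\]
with $\alpha_t=0$ for $t<0$. Then $\alpha_t\ge0$, and $\sum_{l=0}^{d-1}p^l\alpha_{t-l}=1$ for all $t\ge0$. For $a\in[K-1]$, give the window $S_a=[a,\min\{a+d,K\}]$ weight $\alpha_{a-1}b_{|S_a|}/\eps$. The left side of constraint $i$ is $\sum_{a=i+1-d}^i\alpha_{a-1}p^{i-a}=1$.

To compute the total weight, write it as $\sum_a\sum_{i\in S_a}\alpha_{a-1}p^{i-a}/\eps$. The terms in which $i$ is not the last item of $S_a$ sum to $(K-1)/\eps$. The terms with $i=K$ sum to $p/\eps$. The remaining terms sum to
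\[
\frac{p^d}\eps\sum_{t=0}^{K-2-d}\alpha_t=\frac1\eps\sum_{j\ge1:\ jd\le K-2}p^{jd}\bigl(1+\eps(K-2-jd)\bigr).
\]
This gives the claimed value.

\emph{The multipliers.} Define $\eta_{K-1},\dots,\eta_1$ in turn by the equations
\begin{equation}\label{eq:eta}
\sum_{i=a}^{\max S_a-1}\eta_ip^{i-a}=p^{|S_a|-1}\qquad(a\in[K-1]).
\end{equation}
We have $\eta_{K-1}=p$. Subtract $p$ times equation $a+1$ from equation $a$. This gives $\eta_a=0$ for $K-d\le a<K-1$, and $\eta_a=p^d(\eps+\eta_{a+d})$ for $a<K-d$. Hence $\eta\ge0$.

Give constraint $i$ the multiplier $(1+\eta_i)/\eps$. The dual constraint for $S$ is
\[
\sum_{i:\{i,i+1\}\subseteq S}(1+\eta_i)\,o(i|S)\le1.
\]
For an interval $[a,b]$ with $a<b\le a+d$, it reads $\sum_{i=a}^{b-1}\eta_ip^{i-a}\le p^{b-a}$. This follows from \eqref{eq:eta}, because $[a,b]$ is an initial segment of $S_a$, and equality holds for $S_a$ itself. A general $S$ is a disjoint union of maximal intervals. Conditioning $o(\cdot|S)$ on one of them gives OA on that interval, so the constraint for $S$ follows by averaging. Complementary slackness now shows that the design is optimal.
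\end{proof}

\section{Proofs for Section~\ref{sec:agnostic}}

\subsection{Preliminaries}

Fix $f\in\cM$ with ranking $\sigma$, a display $S$, and a ranking $\sigma'$. We use isotonic regression \citep{RWD88}. List the values $f(x|S)$ in the order $\sigma'$, and let $g$ consist of the slopes of the least concave majorant of their partial sums. Its linear pieces divide $S$ into $\sigma'$-consecutive \emph{pools}. The distribution $g$ is nonincreasing along $\sigma'$, and on each pool it equals the average of $f(\cdot|S)$. Each initial segment of a pool has an average at most that of the pool. Put $w^f_{S,\sigma'}(x)=f(x|S)/g(x)$.

\begin{lemma}\label{lem:iso}
Let $w=w^f_{S,\sigma'}$, and let $S^a$ be a suffix of $S$ with respect to $\sigma$. Every distribution $g'$ on $S^a$ that is nonincreasing along $\sigma'$ satisfies $\sum_xg'(x)w(x)\le1$. Consequently, for all $f'\in\cM$,
\[
d^\circ_{S^a}(f',\sigma')\ge\sum_xf'(x|S^a)\log w(x),
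\]
with equality if $f'=f$ and $S^a=S$.
\end{lemma}

\begin{proof}
The distribution $g'$ is a mixture of uniform distributions on sets $Q\cap S^a$, where $Q$ is a $\sigma'$-initial segment of $S$. For each pool $P$ that meets $Q$, the average of $w$ on $P\cap Q$ is at most $1$. Intersecting with $S^a$ deletes the elements with the largest values of $f(\cdot|S)$. Within a pool these have the largest values of $w$, so the average of what remains is still at most $1$. This proves the first claim.

Jensen's inequality then gives $\KL(f'(\cdot|S^a)\|g')\ge\sum_xf'(x|S^a)\log w(x)$. For $f'=f$ and $S^a=S$, equality holds at $g'=g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agnostic}}

\noindent\textbf{Part (a).} Let $n_S$ count the displays of $S$. The change-of-measure inequality of \citet[Lemma~1]{KCG16} implies that a $\delta$-PAC policy satisfies
\[
\sum_S\E_f[n_S]\,\KL\bigl(f(\cdot|S)\|f'(\cdot|S)\bigr)\ge\log\frac1{2.4\delta}
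\]
whenever $f'\in\cM$ has a different correct answer. The infimum over $f'$ with ranking $\sigma'$ can be taken separately for each $S$. It replaces each divergence by $d_S^\circ(f,\sigma')$, which proves the lower bound.

For the upper bound, let $L=\log(e/\delta)$. In cycle $j=1,2,\dots$, put $m_j=j\lceil\sqrt L\rceil$ and $L_j=L+j$. Display each $S\in\cS$ exactly $m_j$ times, and let $\hat f$ be the empirical frequencies. If $\hat f\notin\cM$ or $T^\circ(\hat f)>m_j$, go to the next cycle. Otherwise let $A$ be the answer for $\hat f$ and $x$ an optimal design for $\hat f$. Display each $S$ another $\lceil(1+L^{-1/8})L_jx_S\rceil$ times. Return $A$ if these fresh samples satisfy
\[
\sum_t\log w^{\hat f}_{S_t,\sigma'}(X_t)\ge L_j\qquad\text{for all }\sigma'\notin A,
\]
and go to the next cycle if they do not. By Lemma~\ref{lem:iso} and Markov's inequality, the error probability is at most $\sum_je^{-L_j}\le\delta$.

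Now fix $f$, on which constants may depend. The function $1/T^\circ$ is the value of a finite matrix game whose entries are continuous near $f$. It is therefore continuous at $f$, and it is positive there. By Hoeffding's inequality, $\|\hat f-f\|_\infty\le m_j^{-1/3}$ except with probability $O(\exp(-m_j^{1/3}))$. On this event, as $m_j\to\infty$, the instance $\hat f$ has the ranking of $f$, the terms $\log w$ are bounded, and $T^\circ(\hat f)\to T^\circ(f)$. Each test statistic then has conditional mean at least $(1+L^{-1/8}-O(m_j^{-1/3}))L_j$ and conditional variance $O(L_j)$. Since $L^{-1/8}\ge m_j^{-1/4}$, Chebyshev's inequality bounds the probability that the test fails by $O(L^{1/4}/L_j)$.

So the probability that cycle $j$ ends without an answer tends to $0$ as $m_j\to\infty$. This gives almost sure termination for each $\delta$. As $\delta\to0$, uniformly in $j$, that probability is $o(1)$ and the expected cost of cycle $j$ is at most $j(T^\circ(f)+o(1))L$. Summing over cycles gives $\E_f[\tau]\le(T^\circ(f)+o(1))L$.

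\medskip
\noindent\textbf{Part (b).} Fix $S$. By Lemma~\ref{lem:suffix}(a), no linear functional strictly separates $o_\sigma(\cdot|S)$ from the distributions $f(\cdot|S^a)$, $1\le a\le|S|$. Hence
\[
o_\sigma(\cdot|S)=\sum_a\lambda_af(\cdot|S^a)
\]
for some probability vector $\lambda$. Lemma~\ref{lem:iso} with $w=w^{o_\sigma}_{S,\sigma'}$ gives, for every $\sigma'$,
\[
\sum_a\lambda_ad^\circ_{S^a}(f,\sigma')\ge\sum_xo_\sigma(x|S)\log w(x)=d_S^\circ(o_\sigma,\sigma').
\]
Take a feasible design for $o_\sigma$ and divide the weight of each $S$ among its suffixes in these proportions. The result is feasible for $f$ and has the same total weight.

\medskip
\noindent\textbf{Part (c).} Take $\sigma=\sigma_*$, and let $q_v^\circ$ be the $v$th term of the claimed sum. The function $\phi$ is nonnegative and homogeneous of degree one. Moreover, $d_S^\circ(o,\sigma')$ is the minimum of $\sum_x\phi(o(x|S),g(x))$ over all positive vectors $g$ that are nonincreasing along $\sigma'$, since the best scaling of $g$ has total mass one. We need two facts.

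\emph{Fact 1.} If $i\in S$ and $\sigma'$ places at least $r$ worse items of $S$ ahead of $i$, then $d_S^\circ(o,\sigma')\ge o(i|S)D^\circ(r)$. Equality holds if, within $S$, $\sigma'$ only moves $i$ down $r$ places.

To see this, write $g(i)=t\,o(i|S)$. The $l$th best of those items has probability at most $p^lo(i|S)$, and $g$ is at least $g(i)$ there. The inequality follows because $\min_{y\ge t}\phi(a,y)=\phi(a,\max\{a,t\})$ is nonincreasing in $a$. For equality, note that the minimizer $t$ in $D^\circ(r)$ lies in $[p^r,1]$. So the vector in that definition, scaled by $o(i|S)$ and extended by $o(\cdot|S)$, is nonincreasing along $\sigma'$.

The mirror statement holds with $U^\circ(s)$ when $\sigma'$ places at least $s$ better items behind $i$. There $\phi(a,\min\{a,t\})$ is nondecreasing in $a$, and the minimizer lies in $[1,p^{-s}]$.

\emph{Fact 2.} The sequences $D^\circ(r)$ and $p^sU^\circ(s)$ are nondecreasing, and hence so is $U^\circ(s)$. For $D^\circ$ this is immediate. For the second sequence, homogeneity gives
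\[
p^sU^\circ(s)=\min_{t>0}\Bigl\{\phi\bigl(p^s,\max\{t,p^s\}\bigr)+\sum_{l=0}^{s-1}\phi\bigl(p^l,\min\{t,p^l\}\bigr)\Bigr\},
\]
because the minimum is attained at some $t\ge p^s$. The expression in braces is nondecreasing in $s$.

\emph{Lower bound.} Apply the two facts to the rankings $\sigma_v^\dn$ and $\sigma_v^\up$ of \eqref{eq:moves}. Every feasible design has $\sum_Sx_So(v|S)\ge q_v^\circ$, so $T^\circ(o)\ge\sum_vq_v^\circ$.

\emph{Upper bound.} Put $h_v=q_v^\circ p^{-v}$. For an interval $S$, let $\ell_S$ be the Lebesgue measure of the set of levels $y>0$ at which $S$ is a maximal interval of $\{v:h_v\ge y\}$. Give $S$ weight $x_S=\ell_S\sum_{v\in S}p^v$. Then
\[
x_So(v|S)=\ell_Sp^v\quad(v\in S),\qquad\sum_{S\supseteq[i,j]}\ell_S=\min_{i\le v\le j}h_v,\qquad\sum_Sx_S=\sum_vq_v^\circ .
\]
Let $\sigma'$ have a top-$c$ set $Q\ne[c]$ for some $c\in\cC$. Put $i=\min([K]\setminus Q)\le c$ and $j=\max Q>c$. Within $[i,j]$, the ranking $\sigma'$ places at least $c+1-i$ worse items ahead of $i$, and at least $j-c$ better items behind $j$. Let $v$ minimize $h$ on $[i,j]$. By Fact~1,
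\[
\sum_Sx_Sd_S^\circ(o,\sigma')\ge h_v\max\bigl\{p^iD^\circ(c+1-i),\ p^jU^\circ(j-c)\bigr\}.
\]
If $v\le c$, Fact~2 shows that the first entry is at least $p^vD^\circ(r_v)$. If $v>c$, it shows that the second is at least $p^vU^\circ(v-c)\ge p^vU^\circ(s_v)$. In both cases the right side is at least $1$. So the design is feasible.

\emph{Top-$k$ selection.} Taking $t=1/r$ gives $D^\circ(r)\le\log r+1$. Conversely, $\phi(a,\max\{a,t\})\ge t/2-a$, so
\[
D^\circ(r)\ge\min_{t>0}\{-\log t-1+rt/2\}-p/\eps=\log(r/2)-p/\eps .
\]
Hence $\sum_{r\le k}1/D^\circ(r)=(1+o(1))k/\log k$ as $k\to\infty$. By Fact~2, $U^\circ(s)\ge p^{1-s}U^\circ(1)$, so $\sum_s1/U^\circ(s)$ is bounded independently of $K$.\qed

\end{document}
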